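# The Minimax Excess Risk of the Sparse Support Matrix Machine under Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sparse support matrix machine (SSMM) classifies matrix-form data by minimizing the hinge loss under an $\ell_1$ constraint and a nuclear norm constraint. Its existing risk analysis assumes independent standard Gaussian entries and gives a bound that grows linearly with the constraint radii. Faster rates are known under additional conditions on the labels. In this paper, we keep the Gaussian assumption, allow arbitrary labels, and determine the minimax excess hinge risk up to universal constants. The result holds for all dimensions and sample sizes, all radii of at least one, and all failure probabilities of at most $1/10$, with a zero or a free offset. The rate is attained by SSMM with an added Frobenius norm cap and, for a free offset, a test for extreme class imbalance. The rate stops growing when the radii become large, and it contains an exact logarithmic gain from combining the two norms. For $m\times d$ inputs, $n\ge md$ samples and large radii, its dimension term is $\sqrt{md/(n\ln(en/(md)))}$, which improves on the usual order $\sqrt{md/n}$.

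*Keywords:* Classification; Support matrix machine; Hinge loss; Minimax rate; Sparse; Low rank

## 1. Introduction

Many classification tasks, including image recognition and the decoding of electroencephalography signals, have matrices as inputs. Several classifiers exploit this form. Wolf et al. [2] and Pirsiavash et al. [3] restricted the rank of the regression matrix, and Luo et al. [4] used a convex spectral penalty instead. Zheng et al. [1] added feature selection by combining the nuclear norm with the $\ell_1$ norm, and called the method the *Sparse Support Matrix Machine* (SSMM). Their main statistical result, Theorem 2 of [1], bounds its excess hinge risk for Gaussian inputs.

That bound has three limitations. It never falls below the bound for the nuclear norm alone, so it does not show a benefit from sparsity. It diverges as the constraints are relaxed. It also comes without a lower bound. General Rademacher complexity estimates [5–7] partly remove the first limitation, but they still diverge with the radii. Localized analyses [8,9] give faster rates by assuming that the risk is curved around its minimizer. For arbitrary labels this assumption fails, since the hinge risk can be constant on a whole segment.

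In this paper, we show that Gaussian inputs restrict such flat regions whatever the labels are. Two nearly optimal classifiers can rarely disagree with a large margin. This forces all nearly optimal regression matrices into a thin tube around a line segment. Treating the directions across and along the tube separately leads to the exact rate.

Our contributions, all for inputs with independent standard Gaussian entries, are the following.

- We prove an excess risk bound for a capped version of SSMM, with arbitrary labels and arbitrary radii. For fixed dimensions and confidence, it tends to zero uniformly in the radii.
- We prove a matching lower bound for every method that returns an affine classifier, provided both radii are at least one. The match includes all logarithms and the dependence on the failure probability $\delta\le1/10$.
- We compute the localized Gaussian width of the SSMM constraint set up to constants, which makes the rate explicit.

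## 2. Notations

Matrices are written in bold and have size $m\times d$. After transposing if necessary, $m\le d$. We write $\langle\mathbf W,\mathbf X\rangle=tr(\mathbf W^T\mathbf X)$. The entrywise $\ell_1$, nuclear, Frobenius and operator norms are $\|\cdot\|_1$, $\|\cdot\|_*$, $\|\cdot\|_F$ and $\|\cdot\|_{op}$, and $\mathcal B$ is the Frobenius unit ball. We set $u_\pm=\max(\pm u,0)$ and $h(u)=(1-u)_+$.

The variable $g$ is standard normal with density $\varphi$, and $\mathbf G$ has independent standard normal entries. The letters $C$ and $c$ without subscripts denote positive universal constants that may change between occurrences. The symbol $\asymp$ means equality up to such constants.

For an affine function $f(\mathbf X)=\langle\mathbf W_f,\mathbf X\rangle+b_f$, we write

$$\sigma_f=\|\mathbf W_f\|_F,\qquad \|f\|^2=\sigma_f^2+b_f^2,\qquad h_f=h(yf(\mathbf X)).$$

Inside probabilities and expectations, $f$ stands for $f(\mathbf X)$.

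**Definition 1.** For radii $c_0,c_1>0$, the constraint set and its localized Gaussian width are

$$\mathcal K=\{\mathbf W:\|\mathbf W\|_1\le c_0,\ \|\mathbf W\|_*\le c_1\},\qquad \omega(r)=\mathbb E\sup_{\mathbf W\in\mathcal K\cap r\mathcal B}\langle\mathbf G,\mathbf W\rangle .$$

The largest Frobenius norm on $\mathcal K$ is $a=\min(c_0,c_1)$. The function $\omega(r)$ is nondecreasing, and $\omega(r)/r$ is nonincreasing by convexity of $\mathcal K$.

## 3. Problem formulation and related works

Let $\mathcal P$ be the set of all distributions of $(\mathbf X,y)$ such that $\mathbf X$ has independent standard normal entries and $y\in\{-1,1\}$. We observe $n$ independent samples from some $P\in\mathcal P$. The expected and empirical risks are

$$R(f)=\mathbb E h_f,\qquad \tilde R(f)=\frac1n\sum_{i=1}^nh(y_if(\mathbf X_i)).$$

The classifier in [1] has a free offset, which is eliminated in the risk analysis there. We treat both a zero and a free offset. For $J=\{0\}$ or $J=\mathbb R$, put

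$$\mathcal F=\{f:\mathbf W_f\in\mathcal K,\ b_f\in J\},\qquad \mathcal E(f)=R(f)-\inf_{\mathcal F}R.$$

SSMM minimizes $\tilde R$ over $\mathcal F$. We seek the smallest bound on $\mathcal E$ that can be guaranteed over $\mathcal P$ with probability $1-\delta$. Throughout, $\delta\in(0,1/10]$ and $t=\ln(1/\delta)$.

With Lipschitz constant one, the bound stated by Zheng et al. [1] is

$$\frac{2\max\{c_0/(r\sqrt d),\,c_1\}(\sqrt m+\sqrt d)}{\sqrt n}+\sqrt{\frac t{2n}},\tag{1}$$

where $r$ is the rank of the risk minimizer. For $J=\{0\}$, the contraction method [5–7], applied to the better of the two norms, gives

$$\mathcal E\le C\,\frac{\min\{c_0\sqrt{\ln(2md)},\,c_1\sqrt d\}+a\sqrt t}{\sqrt n}.\tag{2}$$

This is the best explicit bound we know of that needs no condition on the labels.

Other works obtain faster rates in more restrictive settings. Alquier et al. [8] and Chinot et al. [9] assumed global and local Bernstein conditions, respectively. Genzel and Stollenwerk [10] studied hinge loss minimization over convex sets when the labels follow a single-index model. Chen and Chen [11] analyzed a support matrix machine with a smoothed loss. Chardon et al. [12] allowed arbitrary labels and found that misspecification affects the confidence term, but they used the logistic loss, which is strictly convex. These results do not determine the minimax hinge risk over $\mathcal P$.

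## 4. The capped SSMM

### 4.1. The model

For a target accuracy $\epsilon>0$, let $\mathcal F_\epsilon=\{f\in\mathcal F:\sigma_f\le1/\epsilon\}$.

> **Algorithm 1: Capped SSMM.**
>
> 1. If $J=\mathbb R$ and one class has at most $5\epsilon n$ samples, return the constant function $\tilde f=\pm1$ given by a majority label.
> 2. Otherwise, return any minimizer $\tilde f$ of $\tilde R$ over $\mathcal F_\epsilon$.

Step 2 is a convex program. When $a\le1/\epsilon$, the cap is inactive and Step 2 is exactly SSMM.

### 4.2. Remarks on the method

Several ingredients come from earlier work. Frei et al. [13] and Ji et al. [14] used anti-concentration and accuracy-dependent norm bounds to study the classification error of convex methods. Two-dimensional projections of the input are used to obtain curvature in [12,14], and localization by convexity is standard [9]. Our lower bounds use the linearity of the hinge loss on $[-1,1]$, as in Lecué [17], and label noise in the far tail, as in Diakonikolas et al. [18]. The localized width of the $\ell_1$ ball alone was found by Gordon et al. [16].

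The main new step is the description of all near-minimizers of the hinge risk in Lemmas 3–5. It needs no model for the labels and is precise enough to give the exact logarithms.

### 4.3. Theoretical risk analysis

For $r>0$, define

$$\bar c(r)=\min(c_0,c_1,r\sqrt m),\qquad \Omega(r)=\min\{c_0,\bar c(r)\sqrt d\}\sqrt{\ln\!\Big(e+\frac{d\,\bar c(r)^2}{c_0^2}\Big)}.$$

**Proposition 1.** *For all $m\le d$ and $c_0,c_1,r>0$, we have $\omega(r)\asymp\Omega(r)$.*

Let $\rho_n=[\ln(e+\sqrt n/\Omega(1))]^{-1/2}$ and

$$T_1=\frac{\Omega(\rho_n)}{\sqrt n},\qquad T_2=\sqrt{\frac tn}\;\ln^{1/4}\!\Big(e+\min\Big(a,\frac nt\Big)\Big),\qquad \psi_n=\min(1,T_1+T_2).\tag{3}$$

**Theorem 1.** *There are universal constants $A,C\ge1$ with the following property. Let $c_0,c_1>0$, $\delta\in(0,1/10]$, $J\in\{\{0\},\mathbb R\}$ and $\epsilon\ge A\psi_n$. For every $P\in\mathcal P$, with probability at least $1-\delta$, every output of Algorithm 1 satisfies*

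$$\mathcal E(\tilde f)\le C\epsilon .$$

**Theorem 2.** *There is a universal constant $c>0$ with the following property. Let $c_0,c_1\ge1$, $\delta\in(0,1/10]$ and $J\in\{\{0\},\mathbb R\}$. For every possibly randomized method that returns an affine function $\hat f$, there is $P\in\mathcal P$ under which, with probability greater than $\delta$,*

$$\mathcal E(\hat f)\ge c\,\psi_n .$$

Thus $\psi_n$ is the minimax rate for $c_0,c_1\ge1$, and Algorithm 1 attains it with $\epsilon=A\psi_n$. This choice depends on $\delta$ but not on $P$. The proofs are given in the supplementary material below.

## 5. Influence of the free parameters

We assume $c_0,c_1\ge1$ in this section. Then $\psi_n$ never exceeds (2) by more than a constant factor. Table 1 lists the main regimes.

**Table 1.** Order of the dimension term.

| Range of the radii | $\sqrt n\,T_1$ |
|---|---|
| $c_0\le\min(c_1,\rho_n\sqrt m)$ | $c_0\sqrt{\ln(ed)}$ |
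| $c_1\le\rho_n\sqrt m$ and $c_1\le c_0\le c_1\sqrt d$ | $c_0\sqrt{\ln(edc_1^2/c_0^2)}$ |
| $c_1\le\rho_n\sqrt m$ and $c_0\ge c_1\sqrt d$ | $c_1\sqrt d$ |
| $c_1\ge\sqrt m$ and $c_0\ge\sqrt{md}$ | $\sqrt{md/\ln(e+n/(md))}$ |

**Large radii.** The last row does not depend on the radii. For fixed $m,d,\delta$ and $c_0=c_1=\sqrt n$, neither (1) nor (2) tends to zero, while the minimax rate is $(\ln n)^{1/4}/\sqrt n$. With $m=1$, the theorems also apply to the linear support vector machine.

**Combining the norms.** Oymak et al. [15] showed that combining norms has limited benefit for exact recovery. The second row gives the benefit for excess risk. Take $m=d$, $n=d^2$, $c_1=1$, $c_0=\sqrt{d/\ln d}$ and fixed $\delta$. For large $d$, the rate is smaller than (2) by a factor of order $\sqrt{\ln d/\ln\ln d}$.

**The confidence term.** The fourth root of the logarithm in $T_2$ is absent from (1), but it is necessary. Take $m=d=1$, $c_0=c_1=a$, $t=a^2$ and $n=a^4$, with $a$ a large integer. The distributions in Section C.2 then have nonzero risk minimizers, so (1) is at most $5/a$. They force an excess risk of at least $c(\ln a)^{1/4}/a$ with probability greater than $\delta$. Hence (1), read with zero offset, cannot hold at all confidence levels.

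## 6. Conclusion

We have determined the minimax excess hinge risk over the SSMM constraint set for standard Gaussian inputs, arbitrary labels, radii of at least one and $\delta\le1/10$. A small modification of SSMM attains it. For $\min(c_0,c_1)<1$ we prove only the upper bound. The universal constants are large and have not been optimized, so the results describe rates and do not give a practical tuning rule. Extensions to non-Gaussian inputs and to several classes are left for future work.

## Supplementary material

### A. Proof of Proposition 1

Both functions are constant for $r\ge a$, so assume $r\le a$. Put

$$q=\bar c(r)^2/r^2\in[1,m],\qquad k=\min(qd,c_0^2/r^2)\in[q,qd].$$

Then $\Omega(r)\asymp r\sqrt{k\ln(eqd/k)}$.

*Upper bound.* Every $\mathbf W\in\mathcal K\cap r\mathcal B$ has $\|\mathbf W\|_*\le r\sqrt q$. If $k=qd$, the claim follows from $\mathbb E\|\mathbf G\|_{op}\le2\sqrt d$.

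Otherwise $c_0=r\sqrt k$. Let $\lambda^2=4\ln(eqd/k)$, and let $\mathbf G'$ keep only the entries of $\mathbf G$ that exceed $\lambda$ in absolute value. Then

$$\omega(r)\le r\sqrt k\,\lambda+r\sqrt q\,\mathbb E\|\mathbf G'\|_{op}.$$

Seginer's theorem [19] states that, for i.i.d. centered entries, the expected operator norm is at most $C$ times the expected largest Euclidean norm of a row or column. Here

$$\mathbb E e^{(G'_{ij})^2/4}\le1+\sqrt2e^{-\lambda^2/4}\le1+k/(qd).$$

There are at most $2d$ rows and columns, each of length at most $d$. By Jensen's inequality, their largest squared norm has mean at most $4\ln(2d)+4k/q$. Therefore

$$\omega(r)\le r\sqrt k\,\lambda+Cr\sqrt{q\ln(2d)+k}.$$

Since $x\ln(eqd/x)$ increases on $[q,qd]$, we have $q\ln(2d)\le k\ln(eqd/k)$. This proves the upper bound.

*Lower bound.* Put $q'=\lfloor q\rfloor$, $k'=\min(\lfloor k\rfloor,q'd)$ and $p=\lfloor q'd/k'\rfloor$. Then $k'\asymp k$ and $p\asymp qd/k$. Choose $k'$ disjoint groups of $p$ positions in the first $q'$ rows. Let $\mathcal T_r$ consist of the matrices with exactly one entry $\pm1/\sqrt{k'}$ in each group and zeros elsewhere.

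These matrices have unit Frobenius norm, $\ell_1$ norm $\sqrt{k'}$ and rank at most $q'$. Hence $r\mathcal T_r\subset\mathcal K\cap r\mathcal B$, and

$$\omega(r)\ge r\sqrt{k'}\,\mathbb E\max_{j\le p}|g_j|\ge cr\sqrt{k'\ln(ep)}\asymp\Omega(r).\qquad\square$$

Replacing $\Omega$ by $\omega$ in the definitions of $\rho_n$ and $T_1$ changes them only by universal factors. We make this replacement from now on.

### B. Proof of Theorem 1

Write $\nu Z=n^{-1}\sum_iZ(\mathbf X_i,y_i)-\mathbb EZ$.

#### B.1. Two deviation inequalities

**Lemma 1.** *Fix an affine $f_0$ with $\mathbf W_{f_0}\in\mathcal K$, and let $r>0$, $x\ge1$. With probability at least $1-e^{-x}$, all affine $f$ with $\mathbf W_f\in\mathcal K$ and $\|f-f_0\|\le r$ satisfy*

$$|\nu(h_f-h_{f_0})|\le C(\omega(r)+r\sqrt x)/\sqrt n .$$

*Proof.* Let $\xi_i$ be independent random signs. By symmetrization and contraction [20, Lemma 6.3 and Theorem 4.12], the $L^x$ norm of the supremum is at most $4/n$ times that of $\sup_f|\sum_i\xi_i(f-f_0)(\mathbf X_i)|$.

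The matrix $\sum_i\xi_i\mathbf X_i$ is distributed as $\sqrt n\,\mathbf G$, and $\mathbf W_f-\mathbf W_{f_0}\in2\mathcal K\cap r\mathcal B$. Gaussian concentration bounds the $L^x$ norm of the matrix part by $C\sqrt n(\omega(r)+r\sqrt x)$. The offset part contributes at most $Cr\sqrt{nx}$. Markov's inequality finishes the proof. $\square$

**Lemma 2.** *Suppose $|Z|\le H+\sigma|g|$, where $H,\sigma\ge0$ and $g$ is a standard normal function of $\mathbf X$. Let $\lambda\ge1$ and $M=H+\sigma\lambda$. With probability at least $1-2e^{-x}$,*

$$|\nu Z|\le C\sqrt{(M\,\mathbb E|Z|+\sigma^2e^{-\lambda^2/2})\,x/n}+CMx/n .$$

*Proof.* We have $|Z|\le\min(|Z|,M)+\sigma(|g|-\lambda)_+$. The bound $P(|g|>\lambda+u)\le e^{-\lambda^2/2-u}$ gives $\mathbb E(|g|-\lambda)_+^j\le j!\,e^{-\lambda^2/2}$. Thus, for integers $j\ge2$,

$$\mathbb E|Z|^j\le\tfrac{j!}2V(2M)^{j-2},\qquad V=8(M\,\mathbb E|Z|+\sigma^2e^{-\lambda^2/2}).$$

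Under this moment condition, Bernstein's inequality [21, Theorem 2.10] gives $|\nu Z|\le\sqrt{2Vx/n}+2Mx/n$ with the stated probability. $\square$

#### B.2. Reductions

We first choose a small universal $\eta\le1/2$, and then a small $\epsilon_0$ and a large $A$. In the case $\epsilon\le\epsilon_0$, the constants $C,c$ do not depend on these choices, and inequalities between powers of $\epsilon$ and logarithms hold because $\epsilon_0$ is small.

*The case $\epsilon>\epsilon_0$.* It suffices to bound $R(\tilde f)$ by a constant. Since $R(f)\le1+\|f\|$, this is immediate if $J=\{0\}$ or Step 1 applies.

Otherwise $\epsilon<1/10$, so $T_1+T_2<1$. This gives $t\le n$ and, since $\omega(\rho_n)\ge\rho_n\omega(1)$, also $\omega(1)\le2\sqrt n$. Apply Lemma 1 with $f_0=0$, $r=1/\epsilon_0$ and $x=t$. With probability at least $1-\delta$, all members of $\mathcal F_\epsilon$ with zero offset have $\tilde R\le C$.

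The constant function $b_{\tilde f}/2$ is the midpoint of $\tilde f$ and such a member, and $\tilde R(\tilde f)\le1$. Its empirical risk is therefore at most $C$. It is also at least $5\epsilon_0|b_{\tilde f}|/2$. Hence $\|\tilde f\|\le C$, as required.

*The case $\epsilon\le\epsilon_0$.* Put

$$L=\ln(1/\epsilon),\qquad \rho=L^{-1/2},\qquad \zeta=\epsilon^{1/300}.$$

For large $A$, we have

$$\omega(\rho)\le\eta\epsilon\sqrt n,\qquad t\sqrt{\ln(e+\min(a,1/\epsilon))}\le\eta^2n\epsilon^2.\tag{4}$$

The second inequality follows from $\epsilon\ge AT_2$ and $1/\epsilon\le n/t$. For the first, let $A'=\epsilon/T_1\ge A$. Since $T_1\le\omega(1)/\sqrt n$, we have $\rho_n^{-2}\le\ln(e+A'/\epsilon)\le(2+\ln A')L$. Hence

$$\omega(\rho)\le\sqrt{2+\ln A'}\;\omega(\rho_n)=\frac{\sqrt{2+\ln A'}}{A'}\,\epsilon\sqrt n .$$

Suppose $J=\mathbb R$. By Hoeffding's inequality, the fraction of positive labels is within $\epsilon$ of $P(y=1)$, except with probability $2e^{-3t}$. On this event, any output of Step 1 has risk at most $12\epsilon$, and Step 1 applies whenever a class has probability below $4\epsilon$. For $J=\mathbb R$ we may therefore assume that both classes have probability at least $4\epsilon$, and study Step 2.

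For every nonzero affine $f$, $z>0$ and $s\in(0,1]$,

$$P(|f|\le z)\le\min\Big(\frac z{\sigma_f},\frac{3z}{\|f\|}\Big),\qquad R(sf)\le R(f)+P(|sf|<1).\tag{5}$$

Indeed, the normal density gives the bound $z/\sigma_f$. It also gives $2z/|b_f|$ when $|b_f|\ge2z$, and this bound is trivial otherwise. The last inequality follows from $h(su)\le h(u)+\mathbf 1\{|su|<1\}$.

Scaling $f$ down to $\sigma_f=1/\epsilon$ now shows that $\inf_{\mathcal F_\epsilon}R\le\inf_{\mathcal F}R+\epsilon$. The sublevel sets of $R$ in $\mathcal F_\epsilon$ are compact, because $R(f)\ge4\epsilon|b_f|-\sigma_f$. Let $f^o$ minimize $R$ on $\mathcal F_\epsilon$, and define

$$S=\{f\in\mathcal F_\epsilon:R(f)\le R(f^o)+\epsilon\}.$$

We will prove that, except with probability $9e^{-3t}$,

$$\sup_{f\in S}|\nu h_f|\le C\eta\epsilon\le\epsilon/4.\tag{6}$$

This implies the theorem. If an empirical minimizer were outside $S$, the segment joining it to $f^o$ would contain $f$ with $R(f)=R(f^o)+\epsilon$ and $\tilde R(f)\le\tilde R(f^o)$. This contradicts (6). So every empirical minimizer has $\mathcal E\le2\epsilon$. The total failure probability is at most $11e^{-3t}\le\delta$.

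#### B.3. The shape of the near-minimizers

**Lemma 3.** *For $f,f'\in S$,*

$$\mathbb E(yf)_-\le2\epsilon+P(|f|<2),\qquad R(f)\le4\epsilon+3P(|f|<2),\tag{7}$$

$$|b_f|\le2+\sigma_f\sqrt{2L},\tag{8}$$

$$\mathbb E\big[(\min(|f|,|f'|)-1)_+\mathbf 1\{ff'<0\}\big]\le2\epsilon.\tag{9}$$

*Proof.* We have $R(f/2)\ge R(f)-\epsilon$. Both parts of (7) now follow from the pointwise inequalities

$$h(u/2)\le h(u)-\tfrac12u_-+\tfrac12\mathbf 1\{|u|<2\},\qquad h(u)\le2u_-+\mathbf 1\{|u|<2\}.$$

Inequality (8) is trivial for $J=\{0\}$. For $J=\mathbb R$, (7) gives

$$4\epsilon\le P(y=-1)\le R(f)/3+P(f<2)\le4\epsilon/3+2P(f<2).$$

Thus $P(f<2)\ge\epsilon$, and likewise $P(f>-2)\ge\epsilon$. The Gaussian tail bound yields (8).

Finally, $h(u)+h(u')-2h((u+u')/2)$ is always nonnegative, and it equals $\min(u-1,1-u')$ when $u>1>u'$. With $u=yf$ and $u'=yf'$, it therefore dominates the integrand in (9) for either value of $y$. Its expectation is at most $2\epsilon$, because $(f+f')/2\in\mathcal F_\epsilon$. $\square$

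Fix $f_1\in S$ with the largest value of $\sigma_f$, and write $\sigma=\sigma_{f_1}$. If $\sigma>0$, orthogonal projection of $\mathbf W_f$ onto $\mathbf W_{f_1}$ decomposes every $f\in S$ as

$$f=sf_1+v,\qquad |s|\le1,\qquad \langle\mathbf W_v,\mathbf W_{f_1}\rangle=0.\tag{10}$$

The Gaussian variables $v(\mathbf X)$ and $f_1(\mathbf X)$ are independent.

**Lemma 4.** *If $R(f^o)\ge\zeta^4$, every $f\in S$ satisfies $\|f-sf_1-\beta\|\le25\rho$ for some $s\in[0,1]$ and $|\beta|\le7$.*

*Proof.* By (7), every $f\in S$ has $P(|f|<2)\ge\epsilon^{1/50}$. Hence

$$\sigma_f\le2\epsilon^{-1/50},\qquad |b_f|\le2+\sigma_f\sqrt L/5.$$

If $\sigma_f\le25\rho$, take $s=0$ and $\beta=b_f$.

Otherwise, $|z-b_f|/\sigma_f\le2\sqrt L/5$ for all $|z|\le3$. The density of $f$ on $[-3,3]$ is then at least $c\epsilon^{2/25+1/50}\ge\epsilon^{1/8}$. The same holds for $f_1$, since $\sigma\ge\sigma_f$.

Use (10). If $s\le0$, the variables $f_1$ and $-f$ are nonnegatively correlated. Slepian's inequality gives

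$$P(f_1\ge2,\ f\le-2)\ge P(f_1\ge2)P(f\le-2)\ge\epsilon^{1/4},$$

which contradicts (9). So $s\in(0,1]$.

Assume $b_v\le0$; the other case follows by reversing signs. If $f_1\in[2,3]$ and $v\le-5$, then $f\le-2$. Independence and (9) give $P(v\le-5)\le2\epsilon^{7/8}$. This forces $b_v>-5$. It also forces $\sigma_v\le25\rho$, since otherwise $P(v\le-5)\ge P(g\le-\sqrt L/5)\ge\epsilon^{1/8}$. Take $\beta=b_v$. $\square$

**Lemma 5.** *Suppose $R(f^o)<\zeta^4$, and put $\bar R=\max_SR\le2\zeta^4$. There is a number $D$ with*

$$1\le D\le C\epsilon^{-1/2},\qquad D\bar R\le C\sqrt L\,\zeta^2,$$

*such that every $f\in S$ satisfies $\|f-sf_1\|\le D$ for some $|s|\le1$.*

*Proof.* If $\sigma\le\zeta^{-2}$, use (8) and take $s=0$ and $D=C\sqrt L\,\zeta^{-2}$.

Suppose $\sigma>\zeta^{-2}$, and let $\kappa$ be the density of $f_1$ at zero. By (8), $|b_{f_1}|/\sigma\le\sqrt{2L}+2\zeta^2$. It follows that

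$$c\epsilon/\sigma\le\kappa\le\zeta^2,$$

and that the density of $f_1$ lies between $c\kappa$ and $C\kappa$ on $[-\sigma\rho,\sigma\rho]$. Since $\sigma\rho\ge4$, (7) gives $\bar R\le C(\epsilon+\kappa)$.

Use (10), and again assume $b_v\le0$. Then $P(v\le-\|v\|)\ge P(g\le-1)$. Put $z=\min(\|v\|/2,\sigma\rho)$. If $z<4$, then $\|v\|<8$.

Suppose $z\ge4$. The event $\{f_1\in[z/2,z],\ v\le-\|v\|\}$ has probability at least $c\kappa z$. On it we have $f\le-z$, so the integrand in (9) is at least $z/4$. Hence $\kappa z^2\le C\epsilon$. The value $z=\sigma\rho$ is impossible, because $\kappa\sigma^2\rho^2\ge c\epsilon\zeta^{-2}/L$.

In both cases, $\|v\|\le D:=C(1+\sqrt{\epsilon/\kappa})$. Since $\epsilon/\kappa\le C\sigma\le C/\epsilon$, we obtain $D\le C\epsilon^{-1/2}$ and $D\bar R\le C(\sqrt\epsilon+\kappa)\le C\zeta^2$. $\square$

#### B.4. Deviations along the tube

**Lemma 6.** *Except with probability $6e^{-3t}$, we have $|\nu h_{sf_1+\beta}|\le C\eta\epsilon$ for all $s\in[0,1]$ and $|\beta|\le7$.*

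*Proof.* Put $u=yf_1(\mathbf X)$ and write

$$h_{sf_1+\beta}=su_-+\chi,\qquad \chi=(1-y\beta-su)_+-su_-.$$

For each fixed $y$, $\chi$ is a continuous monotone function of $u$ with $|\chi|\le8$. It is thus an integral of indicators of half-lines, including the whole line, with bounded total weight.

The Dvoretzky–Kiefer–Wolfowitz inequality [22] bounds the uniform error of an empirical distribution function by $\sqrt{x/(2n)}$, except with probability $2e^{-x}$. Apply it with $x=3t$, for each class, to the variable equal to $u$ on that class and $+\infty$ elsewhere. This gives $\sup_{s,\beta}|\nu\chi|\le C\sqrt{t/n}\le C\eta\epsilon$.

For $Z=u_-$, we may assume $f_1\ne0$. Apply Lemma 2 with $H=|b_{f_1}|$, $\lambda=2\sqrt{\ln(e+\sigma)}$ and $x=3t$. Then $\sigma^2e^{-\lambda^2/2}\le1$ and $M\le2\lambda\|f_1\|$. Also $M\le C\lambda/\epsilon$ by (8), because either $\sigma\le\epsilon^{-1/2}$ or $\lambda\ge\sqrt{2L}$.

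By (5) and (7), $\mathbb EZ\le2\epsilon+6/\|f_1\|$. Thus $M\,\mathbb EZ\le C\lambda$. Since $\sigma\le\min(a,1/\epsilon)$, (4) yields

$$|\nu Z|\le C\sqrt{\lambda t/n}+C\lambda t/(n\epsilon)\le C\eta\epsilon.\qquad\square$$

#### B.5. Deviations across the tube

We now prove (6), working on the event of Lemma 6.

*Case 1: $R(f^o)\ge\zeta^4$.* By (8), $\|f_1\|\le C\sqrt L/\epsilon$. So the family $\{sf_1+\beta:s\in[0,1],|\beta|\le7\}$ has a $\rho$-net of size at most $e^{CL}$. Apply Lemma 1 at each net point with $r=26\rho$ and $x=3t+CL$. The total failure probability is at most $e^{-3t}$.

Since $\rho\sqrt x\le C\sqrt t$, each resulting deviation is at most $C\eta\epsilon$ by (4). The balls cover $S$ by Lemma 4, and Lemma 6 controls their centers. This proves (6).

*Case 2: $R(f^o)<\zeta^4$.* Let $\mathcal N$ be a maximal $(1/L)$-separated subset of $S$. We first bound its size.

For $\mathbf W\in\mathcal K$, we have $\mathcal K\cap(\mathbf W+2r\mathcal B)\subset\mathbf W+2(\mathcal K\cap r\mathcal B)$. By Sudakov's inequality [20, Theorem 3.18], the set on the left is covered by $\exp(C\omega(r)^2/r'^2)$ balls of radius $r'$ centered in $\mathcal K$.

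Use this with $r'=r\ge\rho$ to halve the covering radius of $\mathcal K\cap\epsilon^{-1}\mathcal B$ until it reaches $2\rho$. There are at most $CL$ steps, and each adds at most $CL\omega(\rho)^2$ to the logarithm of the covering number. A final step with $r=\rho$ and $r'=1/(6L)$ adds $CL^2\omega(\rho)^2$. By (8), covering the offsets to the same accuracy adds $CL$. Therefore (4) gives

$$x:=3t+\ln|\mathcal N|\le C\eta^2L^2n\epsilon^2.\tag{11}$$

Apply Lemma 1 with this $x$ and $r=1/L$ at every point of $\mathcal N$. Except with probability $e^{-3t}$,

$$\sup_S|\nu h_f|\le\max_{\mathcal N}|\nu h_f|+C\eta\epsilon.\tag{12}$$

For $f\in\mathcal N$, use Lemma 5 to write $f=sf_1+v$ with $\|v\|\le D$. We define a variable $Z_f$ and apply Lemma 2 to it with $\lambda=2\sqrt L$.

- Suppose $\|sf_1\|\le D/\zeta$. Take $Z_f=h_f\le1+|f|$. Then $M\le C\sqrt L\,D/\zeta$ and $\mathbb E|Z_f|\le\bar R$.

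- Suppose $\|sf_1\|>D/\zeta$. By (5) and Chebyshev's inequality, $|sf_1|>D/\sqrt\zeta>|v|$ with probability at least $1-4\sqrt\zeta$. On that event, $f$ has the sign of $sf_1$. Both $f$ and $f_1$ have the sign of $y$ with probability at least $1-2\bar R$, so $s>0$. Take $Z_f=h_f-h_{sf_1}$. Then $|Z_f|\le|v|$, so $M\le C\sqrt L\,D$. By (5), $\mathbb E|Z_f|\le R(f)+R(sf_1)\le2\bar R+3\zeta/D$.

In both cases, Lemma 5 gives $M\,\mathbb E|Z_f|\le CL\zeta$ and $M\le C\sqrt L\,\epsilon^{-1/2}/\zeta$. The Gaussian tail term in Lemma 2 is at most $C(D/\zeta)^2\epsilon^2\le\zeta$. By (11) and a union bound, except with probability $2e^{-3t}$,

$$\max_{\mathcal N}|\nu Z_f|\le CL^{3/2}\zeta^{1/2}\epsilon+CL^{5/2}\epsilon^{3/2}/\zeta\le\eta\epsilon .$$

Together with Lemma 6 and (12), this proves (6) and hence Theorem 1. $\square$

### C. Proof of Theorem 2

It suffices to prove the lower bounds $c\min(1,T_1)$ and $c\min(1,T_2)$ separately. All comparators below have zero offset, so the arguments cover both choices of $J$.

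#### C.1. The dimension term

Since $\rho_n\le1\le a$, we may use the family $\mathcal T_{\rho_n}$ from Section A. Let $\boldsymbol\Theta$ be uniform on it, and put

$$\Lambda=k'\ln(ep)\asymp\omega(\rho_n)^2/\rho_n^2.$$

If $\Lambda$ is below a universal constant, then $T_1\le CT_2$ and Section C.2 suffices. We therefore assume that $\Lambda$ is large.

For every $\alpha\in(0,1]$ there is $c_\alpha>0$ such that

$$P(\langle\boldsymbol\Theta,\mathbf U\rangle\ge\alpha)\le e^{-c_\alpha\Lambda}\qquad\text{whenever }\|\mathbf U\|_F=1.\tag{13}$$

Indeed, Hoeffding's inequality for the signs gives the bound $e^{-\alpha^2k'/2}$, which suffices for bounded $p$. For large $p$, note that at most $4k'/\alpha^2$ entries of $\mathbf U$ exceed $\alpha/(2\sqrt{k'})$ in absolute value. The other entries contribute at most $\alpha/2$ to the inner product. By Cauchy–Schwarz, the support of $\boldsymbol\Theta$ must then hit at least $\alpha^2k'/4$ of the large entries. The number of hits is a sum of independent Bernoulli variables with total mean at most $4k'/(\alpha^2p)$. Chernoff's inequality gives the bound $(16e/(\alpha^4p))^{\alpha^2k'/4}$, which proves (13).

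Let $\gamma=\gamma_0\min(1,\sqrt{\Lambda/n})$, where $\gamma_0\le1/100$ is chosen below. With $z_n=\omega(1)/\sqrt n$, we have $cz_n\le\sqrt{\Lambda/n}\le Cz_n/\rho_n$ and $\rho_n^{-2}=\ln(e+1/z_n)$. Hence

$$c\rho_n^{-2}\le\ln(1/\gamma)\le C\ln(1/\gamma_0)\,\rho_n^{-2},\tag{14}$$

with $c,C$ independent of $\gamma_0$.

Define $P_{\boldsymbol\Theta}\in\mathcal P$ by $\mathbb E[y\mid\mathbf X]=\gamma\,\mathrm{sign}\langle\boldsymbol\Theta,\mathbf X\rangle$. Put $\gamma'=\gamma\sqrt{2/\pi}$ and $\Gamma(z)=\mathbb E(|g|-z)_+$. For $z\ge0$,

$$P(|g|>z+1)\le\Gamma(z)\le e^{-z^2/2}.$$

Since $h(u)=1-u+(u-1)_+$,

$$R(f)=1-\gamma'\langle\boldsymbol\Theta,\mathbf W_f\rangle+\mathbb E(yf-1)_+ .$$

The last term lies between $\frac14\mathbb E(|f|-1)_+$ and $\mathbb E(|f|-1)_+$. The latter expectation is even and convex in $b_f$, and it equals $\sigma_f\Gamma(1/\sigma_f)$ at $b_f=0$.

Let $r=\min\{\rho_n,(4\ln(1/\gamma))^{-1/2}\}$. The matrix $r\boldsymbol\Theta\in\mathcal K$ has risk at most $1-\gamma'r+\gamma^2r\le1-3\gamma'r/4$. Thus $\mathcal E(f)\le\gamma'r/4$ implies $\sigma_f>0$ and

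$$\gamma'\langle\boldsymbol\Theta,\mathbf W_f\rangle-\tfrac14\sigma_f\Gamma(1/\sigma_f)\ge\gamma'r/2.$$

It follows that $\langle\boldsymbol\Theta,\mathbf W_f\rangle\ge r/2$ and $\Gamma(1/\sigma_f)\le4\gamma$. The second inequality gives $\sigma_f\le C/\sqrt{\ln(1/\gamma)}$. By (14),

$$\langle\boldsymbol\Theta,\mathbf W_f\rangle\ge\alpha\sigma_f>0\tag{15}$$

for a universal $\alpha$ that does not depend on $\gamma_0$.

Under the reference distribution with independent fair labels, $\hat f$ is independent of $\boldsymbol\Theta$. It then satisfies (15) with probability at most $e^{-c_\alpha\Lambda}$, by (13). The likelihood ratio of $P_{\boldsymbol\Theta}^n$ to this reference has second moment $(1+\gamma^2)^n$. By Cauchy–Schwarz, the average probability of (15) under $P_{\boldsymbol\Theta}^n$ is at most

$$\exp(n\gamma^2/2-c_\alpha\Lambda/2)\le1/2,$$

provided $\gamma_0^2\le c_\alpha/2$ and $\Lambda$ is large.

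So for some $\boldsymbol\Theta$, with probability at least $1/2$,

$$\mathcal E(\hat f)>\gamma'r/4\ge c\min(\rho_n,T_1)\ge c\min(1,T_1).$$

The last step holds because $T_1\le z_n\le C\rho_n$ when $z_n\le1$, and $\rho_n\asymp1$ otherwise.

#### C.2. The confidence term

Let $x=X_{11}$. We take $y=\mathrm{sign}(x)$ and flip it with a probability that depends only on $|x|$. By Jensen's inequality, setting the other entries of $\mathbf W_f$ to zero does not increase the risk. The risk is then even and convex in the offset, so the offset can also be set to zero. It therefore suffices to consider $R(w)=\mathbb Eh(wyx)$, with comparators $|w|\le a$.

Set

$$H=\max\{1,\min(a,(n/t)^{1/4})\},\qquad \tau=2\sqrt{\ln(eH)},\qquad \gamma=\min\{1/2,\,H\sqrt{\tau t/n}\}.$$

Then $H\le a$, $\tau\ge2$ and $\varphi(\tau)=\varphi(2)/H^2$. Define $P_+$ and $P_-$ by the following flip probabilities.

| Region | Flip probability |
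|---|---|
| $\lvert x\rvert<1/H$ | $p_0$ |
| $1/H\le\lvert x\rvert\le5/(4H)$ | $1$ |
| $5/(4H)<\lvert x\rvert\le\tau$ | $0$ |
| $\lvert x\rvert>\tau$ | $(1\pm\gamma)/2$ |

Let $\mu_0$ and $\mu_1$ be the integrals of $|x|\varphi(x)$ over the first two regions. Monotonicity of $\varphi$ gives

$$\mu_0-\mu_1\ge\tfrac7{16}\varphi(1/H)/H^2\ge\varphi(\tau).$$

We can therefore choose $p_0\in[0,1/2]$ with $(2p_0-1)\mu_0+\mu_1=-\varphi(\tau)$.

As $w$ ranges over $[4H/5,H]$, no sample crosses the corner of the hinge loss. Both risks are therefore affine on this interval, with slopes

$$(2p_0-1)\mu_0+\mu_1+(1\pm\gamma)\varphi(\tau)=\pm\gamma\varphi(\tau).$$

By convexity, every $w\ge9H/10$ has excess risk at least $H\gamma\varphi(\tau)/10$ under $P_+$. Every $w<9H/10$ has at least that excess risk under $P_-$.

Since $P(|x|>\tau)\le2\varphi(\tau)/\tau$ and $\gamma\ln\frac{1+\gamma}{1-\gamma}\le3\gamma^2$,

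$$\mathrm{KL}(P_+^n,P_-^n)\le\frac{6n\gamma^2\varphi(2)}{H^2\tau}\le\frac t3.$$

The Bretagnolle–Huber inequality [23] states that every test between two distributions errs with probability at least $\frac14e^{-\mathrm{KL}}$ under one of them. Here $\frac14e^{-t/3}>\delta$, because $\delta\le1/10$. Under $P_+$ or $P_-$, with probability greater than $\delta$, we thus have

$$\mathcal E(\hat f)\ge c\gamma/H\ge c\min\{1/H,\sqrt{\tau t/n}\}.$$

Finally, $\sqrt{\tau t/n}\asymp T_2$ and $1/H\ge\min\{1,(t/n)^{1/4}\}\ge c\min(1,T_2)$. This proves Theorem 2. $\square$
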